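# A Characterization of Distribution-Free Testability for Boolean Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which classes of Boolean functions can be tested against an unknown distribution, with one-sided error, using a number of oracle calls that does not depend on the number $n$ of variables. For a class of VC dimension $2^{o(n)}$, this is possible if and only if the class is closed under identifying variables and its members are determined by boundedly many polynomials of bounded degree over bounded prime fields. In that case $O(1/\varepsilon)$ calls suffice.

We also prove a gap theorem for two-sided error. Every class that is closed under identifying variables, and that omits some function as a subfunction, either is testable with $O(1/\varepsilon)$ calls or requires $\Omega((n/\log n)^{1/3})$ calls. The second case occurs exactly when the class can express arbitrarily long conjunctions or disjunctions, up to negation. The exponent $1/3$ is optimal.

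**Key words and phrases:** property testing, distribution-free testing, conjunction, self-correction, dichotomy

## 1 Introduction

A property tester examines a function $f:\{0,1\}^n\to\{0,1\}$ at a few points and decides whether $f$ belongs to a class $C$ or is far from all its members. In the *distribution-free* model of Goldreich, Goldwasser and Ron [17], distance is measured under an unknown distribution $\mathcal D$. The tester may both sample from $\mathcal D$ and query $f$.

**Distribution-free property testing.** Halevy and Kushilevitz [19] showed that a tester for the uniform distribution, together with a self-corrector, gives a distribution-free tester. This handles parities, juntas and low-degree polynomials at a cost independent of $n$. Glasner and Servedio [16] found that conjunctions, decision lists and linear threshold functions behave differently. Each is easy under the uniform distribution, yet needs $\Omega((n/\log n)^{1/5})$ calls in the distribution-free model.

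Later work sharpened these bounds one class at a time. Following Dolev and Ron [12], Chen and Xie [11] showed that conjunctions have complexity $\tilde\Theta(n^{1/3})$. Halfspaces need $\tilde\Omega(n)$ calls [10], and decision lists need between $\tilde\Omega(\sqrt n)$ and $\tilde O(n^{11/12})$ [9].

These results leave open what separates the easy classes from the hard ones. For graphs, testability has been characterized both under the uniform distribution [1] and under an unknown vertex distribution [15]. There are also general uniform-distribution theorems for affine-invariant properties [5]. We know of no such characterization for distribution-free testing of Boolean functions.

**This work.** A *class* is a nonempty set of Boolean functions that is closed under permuting variables and under adding or deleting irrelevant variables.

Let $\mathrm{POLY}_d$ consist of the functions $f$ for which $f(x)$ is determined by the values at $x$ of at most $d$ polynomials. Each polynomial has degree at most $d$ and coefficients in a prime field $\mathbb F_p$ with $p\le d$, and different polynomials may use different primes. A class is *algebraic* if it lies in $\mathrm{POLY}_d$ for some $d$.

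**Theorem 1.1.** *Let $C$ be a class that has VC dimension $2^{o(n)}$, or that is closed under restrictions and omits some function. Then $C$ has a one-sided distribution-free tester whose number of oracle calls depends only on $\varepsilon$ if and only if $C$ is algebraic and closed under identification of variables. In that case $O(1/\varepsilon)$ calls suffice.*

The first hypothesis covers every class that is learnable from polynomially many examples.

Most classes of interest are closed under identification; these are the classes definable by functional identities [13]. For them we obtain a polynomial gap that also holds for two-sided error. A *minor* of $f$ is obtained by substituting unnegated variables and constants for the variables of $f$. A class is *universal* if every Boolean function is a minor of one of its members. The *$k$-gates* are the AND, OR, NAND and NOR of $k$ variables.

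**Theorem 1.2.** *Let $C$ be closed under identification and not universal.*

*(a) If for some $k$ no member of $C$ has a $k$-gate as a minor, then $C$ is algebraic and has a one-sided distribution-free tester making $O(1/\varepsilon)$ oracle calls.*

*(b) Otherwise there is an $\varepsilon>0$ for which every distribution-free tester for $C$, even an adaptive one with two-sided error, makes $\Omega((n/\log n)^{1/3})$ oracle calls.*

The implied constants depend on $C$. The exponent $1/3$ cannot be raised, because of the conjunction tester of [11]. Thus, for these classes, the obstruction discovered by Glasner and Servedio is the only one.

Part (b) applies to the four classes of [16]. It also applies to $s$-term DNFs, degree-$s$ polynomial threshold functions and intersections of $s$ halfspaces for fixed $s$, and to classes of exponential VC dimension such as Horn functions. Part (a) applies to the functions $[P(x)\bmod 6\in A]$ with $\deg P\le d$, and to every identification-closed subclass of them. It also includes size-$s$ decision trees, for which testers were already known [8].

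Our proofs give a converse to the theorem of Halevy and Kushilevitz.

**Corollary 1.3.** *A class as in Theorem 1.1 that has a one-sided constant-query distribution-free tester has a constant-query self-corrector. So does a class as in Theorem 1.2 that is testable with $o((n/\log n)^{1/3})$ calls for each fixed $\varepsilon$.*

**Our approach.** The lower bound hides many copies of an arbitrary forbidden minor inside a function that looks like a conjunction. It builds on the hidden representatives of [16] and the shared blocks of [11].

For the upper bound, Ramsey theory shows that functions without large gates can be self-corrected and locally tested. The corrector and the local test have the same form as those of Bafna, Srinivasan and Sudan [3] for polynomials, and the analysis of the test follows the induction of [3, 6]. A recurrence lemma takes the place of the algebra used there.

The main difficulty is to show that an arbitrary identification-closed class of such functions has finitely many obstructions. For tensors over a finite field under linear maps, this is a theorem of Blatter, Draisma and Rupniewski [7]. We have no linear structure to start from. Instead we pass to a limit, show that it is a distal dynamical system, and work in its Ellis group [14], using cubes in the spirit of Host, Kra and Maass [20]. The same argument produces the polynomials.

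Finally, one-sided testability forces closure under identification, much as it forces a form of heredity for graphs [1].

**Organization.** Section 2 contains preliminaries, and Section 3 proves the lower bound. Sections 4 and 5 study functions without large gates, and Section 6 gives the tester. Section 7 proves Theorem 1.1.

## 2 Preliminaries

**Definition 2.1.** A function $f$ is *$\varepsilon$-far* from $C$ under $\mathcal D$ if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\varepsilon$ for all $g\in C$ on the same variables. A *distribution-free tester* receives $\varepsilon$, may query $f$, and may draw pairs $(x,f(x))$ with $x\sim\mathcal D$. With probability at least $2/3$, it must accept if $f\in C$ and reject if $f$ is $\varepsilon$-far from $C$ under $\mathcal D$. It is *one-sided* if it accepts members of $C$ with probability 1.

**Notation and terminology.** We identify a string with its set of ones, and write $\oplus$ for symmetric difference. When no distribution is named, distances are under the uniform distribution.

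A *projection* of $f$ is obtained by substituting a literal or a constant for each variable. It is a *minor* if no negations are used, and an *identification* if neither negations nor constants are used.

In an identification-closed class, the two constants can be replaced by two new variables. So every minor of a member has the form $f(0,1,\cdot)$ with $f$ in the class. In particular, such a class can be universal only if its VC dimension is at least $2^{n-2}$.

**Definition 2.2.** For $k\ge2$, a *$k$-spike* is a Boolean function of $k$ variables that takes one of its values exactly once. The class $\mathcal A_k$ consists of the functions that have no $k$-spike as a projection.

The class $\mathcal A_k$ is closed under projections, and its members have no $k$-gate minors.

**Ramsey theorems.** We use the following three statements (see [18]). In each, the number of colors and the parameter $k$ are fixed, and $N$ is sufficiently large.

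- **(R1)** (Ramsey.) Every coloring of the subsets of $[N]$ has a $k$-set within which the color of a subset depends only on its size.
- **(R2)** (Finite unions.) Every coloring of the subsets of $[N]$ has $k$ disjoint nonempty sets whose nonempty unions all have the same color.
- **(R3)** (Graham–Rothschild.) Let $|\Omega|=3$. For every coloring of $\Omega^N$ there is a surjection $\sigma:[N]\to[k]$ such that the color of $(w_{\sigma(1)},\dots,w_{\sigma(N)})$ depends only on the list of distinct letters of $w\in\Omega^k$, in order of first appearance.

Statement (R3) is the Ramsey theorem for partitions, applied once for each number of distinct letters, with blocks numbered by their least elements.

## 3 The lower bound for classes with large gates

We will derive Theorem 1.2(b) from the following statement.

**Theorem 3.1.** *For every function $h$ of $K$ variables there is a $c>0$ such that the following holds for large $n$ and $q=\lfloor c(n/\log n)^{1/3}\rfloor$. There are distributions* **YES** *and* **NO** *over (function, distribution) pairs such that:*

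1. *In every pair $(g,\mathcal D_g)$ from* **YES**, *$g$ is the NOR of a set of variables.*
2. *In every pair $(f,\mathcal D_f)$ from* **NO**, *$f$ is $2^{-K}$-far under $\mathcal D_f$ from every function that does not have $h$ as a minor.*
3. *The acceptance probabilities of any algorithm making $q$ oracle calls differ by at most $1/4$ between* **YES** *and* **NO**.

### 3.1 The two distributions

Set
$$t=4\lceil\log_2 n\rceil,\quad b=1000(K+2)qt,\quad \ell=\lfloor n/(4b)\rfloor,\quad m=100q^2,$$
and let $\lambda=64(K+1)$ and $\theta=4\lambda$. Both distributions start with the same choices.

- Partition $[n]$ uniformly at random into *blocks* $B_1,\dots,B_b$ of size $\ell$, single coordinates $\alpha_1,\dots,\alpha_m$, and a remainder $P$. Note that $|P|\ge n/2$. The *role* of a coordinate is the piece that contains it.
- Independently for each *gadget* $i\in[m]$, choose uniformly random disjoint $t$-sets $A_{i,0},\dots,A_{i,K}\subseteq[b]$, called its *parts*.

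For $\omega\subseteq[K]$, let $x_{i,\omega}$ consist of $\alpha_i$ and all blocks listed in the parts $A_{i,j}$ with $j\in\{0\}\cup\omega$.

**The YES distribution.** Choose independent uniform sets $\omega_i\subseteq[K]$. Let $\mathcal D_g$ be uniform on the $m$ points $x_{i,\omega_i}$. Let $g$ be the NOR of the variables in $P\cup\{\alpha_i:h(\omega_i)=0\}$. Then $g(x_{i,\omega_i})=h(\omega_i)$.

**The NO distribution.** Let $\mathcal D_f$ be uniform on all the points $x_{i,\omega}$. A set $z$ *$u$-covers* a part if more than $t/2$ of the part's blocks contain at least $u$ elements of $z$ each. Gadget $i$ *approves* $z$ if $z$ $\theta$-covers $A_{i,0}$ and
$$h(\{j\in[K]: z\text{ 1-covers }A_{i,j}\})=1.$$
Set $f(z)=1$ exactly when $z\cap P=\emptyset$ and every gadget $i$ with $\alpha_i\in z$ approves $z$.

We have $f(x_{i,\omega})=h(\omega)$. A function that agrees with $f$ on all $2^K$ points of one gadget therefore has $h$ as a minor. This proves property 2.

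### 3.2 The idea

The samples come from different gadgets. In a positive sample, $\alpha_i$ is hidden among many coordinates that look alike. So a query that contains $\alpha_i$ must contain many of them, and it then covers exactly the parts that the sample covers. Such a query receives the same answer in both cases.

We analyze only the run on the YES instance. Its answers do not depend on the hidden choices, so adaptivity causes no difficulty.

### 3.3 Proof of Theorem 3.1

Fix the algorithm's coins, and let it draw $q$ samples and then make $q$ queries. Couple the two cases by using the same partition, parts and sampled gadget indices.

With probability at least $0.995$ the indices are distinct. Condition on this and rename them $1,\dots,q$. We may then use the same labeled samples $X_i=x_{i,\omega_i}$ in both cases, since $f$ does not depend on the $\omega_i$. It suffices to show that, with probability at least $0.9$, the functions $f$ and $g$ agree on all queries of the YES run.

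For $i\le q$, call $A_{i,j}$ *seen* if $j\in\{0\}\cup\omega_i$, and *unseen* otherwise. A block of a seen part is *private* if it belongs to no other seen part. Put
$$X=\bigcup_{i\le q}X_i,\qquad U_i=X_i\setminus\bigcup_{i'\ne i}X_{i'}.$$
Thus $U_i$ consists of $\alpha_i$ and the private blocks of gadget $i$. A query is *live* if it avoids $P$. Let $Y$ be the union of the sets $z\setminus X$ over all live queries $z$.

**Lemma 3.2.** *With probability at least $0.9$, the following hold for all $i\le q$ and all queries $z$ of the YES run.*

1. *$|Y|\le300q$, and $Y$ contains none of $\alpha_1,\dots,\alpha_m$.*
2. *If $z$ is live, it 1-covers no unseen part.*
3. *Every seen part has at least $3t/4$ private blocks.*
4. *If $u\in\{1,\theta\}$ and $|z\cap U_i|>\lambda ut$, then $z$ $u$-covers every seen part of gadget $i$.*
5. *If $h(\omega_i)=1$ and $\alpha_i\in z$, then $|z\cap U_i|>\lambda\theta t$.*

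*Proof.* (1) Condition on the parts, the $\omega_i$, and the roles of the coordinates in $X$. If a query contains a known element of $P$, answer 0. Otherwise reveal the unknown roles of its coordinates one at a time, stopping at the first element of $P$. This determines the answer, and it reveals every coordinate of $Y$.

At most $q$ elements of $P$ are ever revealed. So each revealed coordinate lies in $P$ with conditional probability at least $1/3$, and is one of the $\alpha$'s with conditional probability at most $3m/n$. The expected number of revealed coordinates is therefore at most $3q$. Hence (1) fails with probability at most $0.01+9qm/n=0.01+o(1)$.

(2) Let $L$ index the blocks that meet $X\cup Y$. Given (1), we have $|L|\le(K+2)qt$. The YES run does not depend on the unseen parts. So, given the partition, the $\omega$'s and the seen parts, each unseen part is a uniform $t$-subset of a set of at least $b/2$ indices. It has $t/4$ or more elements in $L$ with probability at most $2^t500^{-t/4}\le2^{-t}$. A live query meets only blocks in $L$.

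(3) The same estimate applies to a seen part, with $L$ the union of the seen parts of the other gadgets.

(4) Assume (3), and condition on everything except the division of $U_i\setminus\{\alpha_i\}$ into its private blocks. This fixes the YES run and leaves the division uniform.

If $z$ fails to $u$-cover a seen part, then some $t/4$ private blocks of that part together contain fewer than $ut/4$ elements of $z$. For a fixed choice of these blocks, the count is hypergeometric with mean at least $\lambda ut/(4(K+1))=16ut$. By the Chernoff bound it falls below half its mean with probability at most $e^{-2t}$. Summing over the at most $2^t$ choices gives at most $2^{-t}$.

There are $O(q^2)$ events in (2)–(4), so their total probability is $o(1)$.

(5) Assume (3) and $h(\omega_i)=1$. Permuting the roles within $U_i$ changes neither $g$ nor the samples. Thus $\alpha_i$ is uniform in $U_i$ given the run. A query with $|z\cap U_i|\le\lambda\theta t$ contains it with probability at most $\lambda\theta t/(3t\ell/4)$. The sum over $i$ and $z$ is $O(q^2/\ell)=O(q^3\log n/n)$, which is at most $0.01$ for small $c$. □

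Assume (1)–(5). Both functions vanish on queries that are not live. Let $z$ be live and let $\alpha_i\in z$. By (1), $i\le q$.

If $h(\omega_i)=1$, then (5), (4) and (2) show that gadget $i$ approves $z$.

Suppose instead that $h(\omega_i)=0$. If $z$ $\theta$-covers $A_{i,0}$, then (3) gives $|z\cap U_i|>\theta t/4=\lambda t$. By (4) and (2), the parts that $z$ 1-covers are then exactly the seen ones. So gadget $i$ does not approve $z$.

Hence $f(z)=g(z)$, which proves Theorem 3.1. □

### 3.4 Proof of Theorem 1.2(b)

For some bit $\beta$ and arbitrarily large $k$, a member of $C$ has a $k$-gate minor whose exceptional point is $\beta^k$. Replace the constants $\beta$ and $1-\beta$ by variables $y$ and $y'$. This gives $f(y,y',u)\in C$ such that $f(\beta,1-\beta,\cdot)$ is the gate.

Color each $v\subseteq[k]$ by the four values $f(y,y',v\oplus y^k)$, and apply (R2) to obtain $n$ disjoint sets. Identify the variables within each set, and identify the remaining $u$-variables with $y$. The result is a member of $C$ of the form
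$$g^G(y,y',z)=G\big(y,y',g(z\oplus y^n)\big).$$
Here $g$ is the NOR of $n$ variables, and $G(\beta,1-\beta,a)=a\oplus\gamma$ for some bit $\gamma$. One $G$ occurs for infinitely many $n$. Identifying further variables with $y$ shows that, for this $G$, we have $g^G\in C$ whenever $g$ is the NOR of any set of variables.

Choose $h_0$, on $K$ variables, that is not a minor of any member of $C$. Put $h(\omega)=h_0(\omega\oplus\beta^K)\oplus\gamma$. Then for every $f'\in C$, the function $x\mapsto f'(\beta,1-\beta,x\oplus\beta^n)\oplus\gamma$ does not have $h$ as a minor.

Apply the map $g\mapsto g^G$ to the functions in Theorem 3.1, and send each sample $x$ to $(\beta,1-\beta,x\oplus\beta^n)$. The YES functions become members of $C$, and the NO functions become $2^{-K}$-far from $C$. Each new oracle call is simulated by one old call. So a tester with $\varepsilon=2^{-K}$ needs more than $q$ calls. □

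## 4 Functions without large gates

**Lemma 4.1 (Recurrence).** *For all $k$ and $t$ there is a number $\rho(k,t)$ with the following property. Let $h_1,\dots,h_t$ be projections, on a common set of at least $\rho(k,t)$ variables, of functions with no $k$-gate minor. Then some $y\ne\emptyset$ has $h_j(y)=h_j(\emptyset)$ for all $j$.*

*Proof.* Write $h_j(y)=f_j((y_1,\bar y_1),\dots,(y_N,\bar y_N))$, where $f_j$ has $2N$ variables and no $k$-gate minor. Let $\mathsf a=(0,1)$, $\mathsf b=(1,0)$ and $\mathsf o=(0,0)$.

Apply (R3), with words of length $k+2$, to the coloring $(f_1,\dots,f_t)$ of $\{\mathsf a,\mathsf b,\mathsf o\}^N$. Write $[\mathsf{ao}]$ for the color of the words whose list of letters is $\mathsf a,\mathsf o$, and similarly for other lists. Consider three families of words:

| Words | Exceptional $u$ | Its color | Color of the others |
|---|---|---|---|
| $\mathsf a\,u\,\mathsf a$, $u\in\{\mathsf a,\mathsf o\}^k$ | $\mathsf a^k$ | $[\mathsf a]$ | $[\mathsf{ao}]$ |
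| $\mathsf a\,\mathsf o\,u$, $u\in\{\mathsf o,\mathsf b\}^k$ | $\mathsf o^k$ | $[\mathsf{ao}]$ | $[\mathsf{aob}]$ |
| $\mathsf a\,u\,\mathsf b$, $u\in\{\mathsf a,\mathsf o\}^k$ | $\mathsf a^k$ | $[\mathsf{ab}]$ | $[\mathsf{aob}]$ |

In each row, the two letters allowed in $u$ differ in a single bit. So each component of the color, as a function of $u$, is a minor of the corresponding $f_j$. It is not a $k$-gate, and hence the two colors in the row are equal. It follows that $[\mathsf a]=[\mathsf{ab}]$, and the word $\mathsf{ab}\cdots\mathsf b$ gives the required $y$. □

Negating variables moves any given point to $\emptyset$, so we obtain the following.

**Corollary 4.2.** *(a) A Boolean combination of $t$ projections of functions with no $k$-gate minor lies in $\mathcal A_{\rho(k,t)}$.*

*(b) Let $r=\rho(k,2)$. Two members of $\mathcal A_k$ on at least $r$ variables cannot differ at exactly one point. Two members that agree on all sets of size less than $r$ are equal.*

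For the last statement, restrict to the subsets of a minimal set on which the two functions differ. From now on, $r$ denotes $\rho(k,2)$.

**Lemma 4.3.** *For every $k$ there are $M$ and an even $R$ such that:*

*(a) every symmetric member of $\mathcal A_k$ on $2M$ variables takes the same value at weights $0$ and $M$;*

*(b) every $g\in\mathcal A_k$ on $R$ variables takes the value $g(\emptyset)$ at some point of weight $R/2$.*

*Proof.* Let $M=(2^r)!$, and let $s_0,\dots,s_{2M}$ be the values of the symmetric function. Any $r+1$ consecutive values describe an $r$-variable restriction. By Corollary 4.2(b), a window of $r$ consecutive values therefore determines both the next value and the previous one. Two of the first $2^r+1$ windows coincide. So the whole sequence has a period of at most $2^r$, which proves (a).

By (R1) there is an $L$ such that, at any point with at least $L$ zeros, $g$ is symmetric in some $2M$ of the zero coordinates when the rest are held fixed. By (a), we can raise $M$ of them without changing the value. Take $R=2ML$ and do this $L$ times, starting from $\emptyset$. □

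**Lemma 4.4 (Self-correction).** *For every $k$ there are $\Delta=\Delta(k)>0$ and an algorithm making at most $1/\Delta$ queries with the following property. If $f$ is at distance $\delta$ from $g\in\mathcal A_k$, then on every input $x$ the algorithm outputs $g(x)$ with probability at least $1-\delta/\Delta$. Moreover, distinct members of $\mathcal A_k$ are at distance at least $\Delta$.*

*Proof.* The XOR of two members of $\mathcal A_k$ lies in $\mathcal A_r$. Take $R$ from Lemma 4.3 for $\mathcal A_r$, and let $\Delta=2^{-R}$. Then the values of an $R$-variable member of $\mathcal A_k$ at weight $R/2$ determine its value at $\emptyset$.

Choose a uniform map $\sigma:[n]\to[R]$, and query $f$ at $x\oplus\sigma^{-1}(y)$ for every $y$ of weight $R/2$. Each query is uniformly distributed. So all answers agree with $g$ with probability at least $1-\delta/\Delta$, and in that case they determine $g(x)$.

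If $f$ is itself in $\mathcal A_k$, the output is always $f(x)$. Choosing $x$ with $f(x)\ne g(x)$ gives $\delta\ge\Delta$. □

**Lemma 4.5.** *For every $d$ there is a $k$ with $\mathrm{POLY}_d\subseteq\mathcal A_k$.*

*Proof.* The class $\mathrm{POLY}_d$ is closed under projections. So it suffices to show that a member with enough variables repeats its value at $\emptyset$.

By (R1) there are $N=(d!)^2$ variables in which all its polynomials are symmetric when the other variables are 0. There each polynomial is a linear combination of the functions $\binom{|x|}{j}$ with $j\le d$. For $1\le j\le d$, the number $\binom Nj=\frac Nj\binom{N-1}{j-1}$ is divisible by $d!$. So setting all $N$ variables to 1 changes none of the polynomials. □

## 5 The structure of $\mathcal A_k$

In this section we prove the following theorem.

**Theorem 5.1.** *Let $f_1,f_2,\ldots\in\mathcal A_k$. There is a $d$ such that, for infinitely many $i$, the function $f_i$ lies in $\mathrm{POLY}_d$ and is an identification of $f_{i'}$ for infinitely many $i'$.*

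**Corollary 5.2.** *(a) The class $\mathcal A_k$ is algebraic.*

*(b) For every identification-closed $C\subseteq\mathcal A_k$ there is a $K$ such that every $g\in\mathcal A_k\setminus C$ has a $K$-variable identification outside $C$.*

*Proof.* If (a) fails, apply the theorem to functions $f_i\notin\mathrm{POLY}_i$. If (b) fails, choose $f_i\in\mathcal A_k\setminus C$ whose $i$-variable identifications all lie in $C$. Some $f_i$ is an identification of an $f_{i'}$ with $i'$ larger than the number of variables of $f_i$. Then $f_i\in C$, a contradiction. □

### 5.1 The limit space

Let $I_i$ be the set of variables of $f_i$. Put $\Sigma=\{0,1\}^2$ and $F_i(x)=(f_i(x),f_i(\bar x))$. Call a $\Sigma$-valued function *tame* if both of its components lie in $\mathcal A_k$. Corollary 4.2(b) and Lemma 4.3(a) hold for tame functions, component by component.

Fix a nonprincipal ultrafilter on the positive integers, and say that a statement holds for *most* $i$ if it holds on a member of the ultrafilter. Let $A$ be the ultraproduct of the sets $I_i$, and fix a representing sequence $(a^i)$ for each $a\in A$. Let $V$ be the group of finite subsets of $A$ under $\oplus$. For $x\in V$ put $x^i=\{a^i:a\in x\}$, and let $F(x)$ be the value that $F_i(x^i)$ takes for most $i$.

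Let $Z$ be the closure, in the compact space $\{0,1\}^A\times\Sigma^V$, of the points
$$z(x)=\big(1_x,\ w\mapsto F(x\oplus w)\big),\qquad x\in V.$$
For a point $(\xi,G)\in Z$, we call $\xi$ its *position* and $G(w)$ its *value at $w$*. For finite $W\subseteq A$, its *$W$-view* consists of $\xi|_W$ and its values at the subsets of $W$. The group $V$ acts on $Z$ by the homeomorphisms
$$\tau_x(\xi,G)=(\xi\oplus1_x,\ G(x\oplus\cdot)).$$

For a finite set $S$, an *$S$-frame* is a family $(x_j)_{j\in S}$ of disjoint, possibly empty, members of $V$. We write $x_T=\bigcup_{j\in T}x_j$. For every $(\xi,G)\in Z$, every $w\in V$ and every frame,
$$T\mapsto G(w\oplus x_T)\quad\text{is tame.}\tag{5.1}$$
Indeed, only finitely many values are involved, so this function is a projection of $F_i$ for most $i$.

A group action on a compact Hausdorff space is *distal* if the orbit closure of every pair of distinct points avoids the diagonal.

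**Fact 5.3** (Ellis [14]; see also [2]). *If a group acts distally by homeomorphisms on a compact Hausdorff space $X$, then its pointwise closure $E$ in $X^X$ is a group under composition. Every nonempty closed subsemigroup of a finite power of $E$ is a subgroup.*

The second assertion holds because, for $e$ in such a subsemigroup $H$, the compact right-topological semigroup $He$ contains an idempotent, which must be the identity.

**Lemma 5.4.** *The action of $V$ on $Z$ is distal.*

*Proof.* Given distinct points $(\xi,G)$ and $(\xi',G')$, we need a finite $W$ such that their translates by any $x$ have different $W$-views. If $\xi(a)\ne\xi'(a)$, take $W=\{a\}$.

Otherwise $G(w_0)\ne G'(w_0)$ for some $w_0$. Suppose that no $W$ works. Then for each finite $W$ there is an $x$ such that $G$ and $G'$ agree at $w_0\oplus x\oplus w$ for all $w\subseteq W$. We may take $x$ disjoint from $W$.

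Choose $x_1,\dots,x_r$ in this way, using $W=x_1\cup\dots\cup x_{j-1}$ for $x_j$. The tame functions $G(w_0\oplus x_T)$ and $G'(w_0\oplus x_T)$ then differ only at $T=\emptyset$. This contradicts Corollary 4.2(b). □

Let $E$ be the group that Fact 5.3 gives for this action. Its elements commute with every $\tau_x$.

### 5.2 Cubes

The *cube* of an $S$-frame is the tuple $(z(x_T))_{T\subseteq S}$. Let $Q_S$ be the closure of the set of these cubes. Let $D_S(W)$ be the set of tuples $(\tau_{x_T})_{T\subseteq S}$ that come from frames avoiding $W$, and put
$$E_S=\bigcap_{W\text{ finite}}\overline{D_S(W)}.$$
Tuples are multiplied, and act on $Q_S$, entry by entry. The entries of an element of $E_S$ do not change positions.

**Lemma 5.5.** *(a) $E_S$ is a group.*

*(b) If $e\in E_S$ and $S'$ is any finite set, then $(e_{T\cap S})_{T\subseteq S'}\in E_{S'}$.*

*(c) If $b$ is the cube of a frame, then $E_Sb$ consists of the $q\in Q_S$ whose entries at singletons have the same positions as those of $b$.*

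*Proof.* (a) Let $e'\in E_S$, and let $u\in D_S(W)$ come from a frame with union $X$. The entries of $u$ are continuous, and $uD_S(W\cup X)\subseteq D_S(W)$. Hence $ue'\in\overline{D_S(W)}$. Right multiplication by $e'$ is continuous, so $ee'\in\overline{D_S(W)}$ for every $e\in E_S$. Now apply Fact 5.3.

(b) Discard members of the frames, or add empty ones.

(c) Let $b$ come from $(x_j)$. The memberwise union of $(x_j)$ with a frame that avoids it is again a frame. This gives one inclusion.

Conversely, let $q$ be the limit of the cubes of a net of frames $(x_j^\nu)$, with $x_j^\nu\to x_j$ pointwise. Eventually $x_j\subseteq x_j^\nu$, and the frames $(x_j^\nu\setminus x_j)$ eventually avoid any given finite set. A cluster point $e$ of their tuples of translations lies in $E_S$ and satisfies $eb=q$. □

For $c\in E$, let $c[S]$ be the tuple whose entry at $T$ is $c$ if $T\supseteq S$ and the identity otherwise. For $|S|=s\ge1$, define the subgroup
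$$N_s=\{c\in E: c[S]\in E_S\}.$$

**Lemma 5.6.** *The group $N_1$ contains every $N_s$, and each finite subset of $N_1$ generates a finite nilpotent group.*

*Proof.* Merging the members of a frame shows that $N_s\subseteq N_1$. Taking the commutator of $c[S]$ and $c'[\{j\}]$ with $j\notin S$ shows that $[N_s,N_1]\subseteq N_{s+1}$.

By (5.1), for $e\in E_S$, $z\in Z$ and $w\in V$, the value of $e_Tz$ at $w$ is a tame function of $T$. We apply this twice.

For $e=c[S]$ with $|S|=r$, this function differs from a constant at no more than one point. It is therefore constant, so $N_r$ is trivial.

For $c\in N_1$ and $|S|=2M$, take $e=\prod_{j\in S}c[\{j\}]$, so that $e_T=c^{|T|}$. Lemma 4.3(a) gives $c^M=1$.

Thus $N_1$ is nilpotent and has finite exponent. A finitely generated nilpotent torsion group is finite. □

### 5.3 Adjusting one entry of a cube

**Lemma 5.7.** *For $s\ge2$ and finite $W$ there is a finite $W'\supseteq W$ with the following property. Let $|S|=s$, let $b$ be the cube of an $S$-frame, and let $g\in E_S$ and $q\in Q_S$. Suppose that $g_Tb_T$ and $q_T$ have the same $W'$-view for all $T\subsetneq S$. Then for some $c\in N_s$, the points $g_Scb_S$ and $q_S$ have the same $W$-view.*

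*Proof.* Write $p\sim p'$ if $p,p'\in Q_S$ agree at all $T\subsetneq S$.

*Step 1: a transitive group that preserves $\sim$.* Take $S=\{1,\dots,s\}\subset\mathbb Z_{s+1}$. For $p\in Q_S$, the positions of the entries $p_{\{j\}}$ describe disjoint subsets of $A$. Let $\phi_p:A\to\mathbb Z_{s+1}$ equal $j$ on the $j$th subset and 0 elsewhere. For a finitely supported $\gamma:A\to\mathbb Z_{s+1}$, define
$$(\gamma p)_T=\tau_u\,p_T,\qquad u=\phi_p^{-1}(T)\oplus(\phi_p+\gamma)^{-1}(T).$$
The set $u$ is finite and locally constant in $p$, so this map is continuous. It sends the cube of the frame described by $\phi$ to the cube of the frame described by $\phi+\gamma$. By density, we obtain a group action on $Q_S$ with a dense orbit.

This action is distal. A disagreement between $\phi_p$ and $\phi_{p'}$ persists under it. If $\phi_p=\phi_{p'}$, then corresponding entries undergo the same translations, and Lemma 5.4 applies.

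By Fact 5.3 the closure $H$ of the action is a group. Its orbits are closed and one is dense, so it is transitive. Since $s\ge2$, the relation $p\sim p'$ implies $\phi_p=\phi_{p'}$. So the action preserves the closed relation $\sim$, and hence so does $H$.

*Step 2: if $O\subseteq Q_S$ is clopen, then so is $\tilde O=\{p:p\sim p'\text{ for some }p'\in O\}$.* We use the classical openness argument for distal systems [2]. The set $\tilde O$ is closed by compactness.

Let $p\sim p'\in O$ and $p^\nu\to p$. Write $p^\nu=\eta^\nu p$ with $\eta^\nu\in H$, and pass to a subnet on which $\eta^\nu\to\eta$. Then $\eta p=p$. Therefore
$$p^\nu\sim\eta^\nu\eta^{-1}p'\longrightarrow p'.$$
So $p^\nu\in\tilde O$ eventually on the subnet. This shows that $\tilde O$ is open.

*Step 3: the choice of $W'$.* Let $O$ consist of the elements of $Q_S$ whose entry at $S$ has a given $W$-view. After that entry is deleted, $\tilde O$ and its complement have disjoint compact images. So for some finite $W'\supseteq W$, the $W'$-views of the other entries determine membership in $\tilde O$. There are finitely many $W$-views, so one $W'$ serves for all of them.

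Under the hypothesis of the lemma, there is therefore a $q'\sim gb$ such that $q'_S$ has the $W$-view of $q_S$. By Lemma 5.5(c), $q'=eb$ for some $e\in E_S$.

*Step 4: the choice of $c$.* Let $E^0$ be the stabilizer of $z(\emptyset)$ in $E$. It is also the stabilizer of every $z(x)$, because $E$ commutes with the translations. The element $h=g^{-1}e$ has $h_T\in E^0$ for all $T\subsetneq S$.

For each $j\in S$ in turn, replace $h$ by $(h_Th_{T\setminus\{j\}}^{-1})_T$. By Lemma 5.5(a,b), the result is in $E_S$. Its entries at proper subsets stay in $E^0$, and the coset $h_SE^0$ does not change. After the step for $j$, all entries with $j\notin T$ are the identity, and later steps keep them so.

We end with $c[S]$ for some $c\in N_s$, and $g_Scb_S=e_Sb_S=q'_S$. □

### 5.4 Putting the pieces together

Set $W_r=\emptyset$. For $s=r,\dots,2$, let $W_{s-1}$ be the set that Lemma 5.7 gives for $s$ and $W_s$.

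Call a $W_1$-view *common* if it is the view of $z(\{a\})$ for infinitely many $a$. Let $J$ be the set of $a\in A$ for which the view of $z(\{a\})$ is not common. The set $J$ is finite.

Define the $W$-view of a set $T\subseteq I_i$ to consist of the bits $[a^i\in T]$ for $a\in W$ and the values $F_i(T\oplus w^i)$ for $w\subseteq W$. For most $i$, both of the following hold.

1. For every $S\subseteq I_i$ of size at most $r$, there is a $q\in Q_S$ such that $q_T$ has the $W_1$-view of $T$ for all $T\subseteq S$.
2. For every $j\in I_i$, either the $W_1$-view of $\{j\}$ is common, or $j=a^i$ for some $a\in J$ and $\{j\}$ has the $W_1$-view of $z(\{a\})$.

To see this, suppose there were counterexamples for most $i$. For most $i$ they would have the same size and the same views. Their elements would then define distinct elements of $A$ with those views, which is a contradiction.

Fix such an $i$. Define an $I_i$-frame by taking $x_j=\emptyset$ in the first case of (2) and $x_j=\{a\}$ in the second. Let $b$ be its cube.

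We choose $c_S\in N_{|S|}$ for each $S\subseteq I_i$ with $1\le|S|\le r$. Put
$$e=\prod_Sc_S[S]\in E_{I_i},$$
with the factors in a fixed order of nondecreasing $|S|$. Our aim is that $e_Sb_S$ has the $W_{|S|}$-view of $S$ for each such $S$.

For each common view $v$, fix a cluster point $c_v\in N_1$ of the maps $\tau_{\{a\}}$ along a sequence of distinct $a$ with that view. If $\{j\}$ has the common view $v$, take $c_{\{j\}}=c_v$. Otherwise take $c_{\{j\}}=1$. This achieves the aim for singletons.

For $|S|=s\ge2$, let $g\in E_S$ be the product of the factors with index properly contained in $S$. Then $e_T=g_T$ for $T\subsetneq S$, and $e_S=g_Sc_S$. By induction, $g_Tb_T$ has the $W_{s-1}$-view of $T$ for every $T\subsetneq S$; the case $T=\emptyset$ follows from (1). Lemma 5.7, applied with $q$ from (1), supplies $c_S$.

The requirement on $c_S$ depends only on $s$, $g_S$, $b_S$ and the desired view. Fix one solution for each such combination, and use it for all $i$. The point $b_S$ lies in the finite set $\{z(x):x\subseteq J\}$. By induction on $s$ and Lemma 5.6, $g_S$ lies in a fixed finite group. So only finitely many elements are ever chosen, and *all the $e_T$ lie in one finite nilpotent group $\mathcal G$ that does not depend on $i$.*

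Since $eb\in Q_{I_i}$, there is a frame $(y_j)$ such that $F(y_T)$ is the value of $e_Tb_T$ at $\emptyset$ for every $T\subseteq I_i$. This function of $T$ is tame and agrees with $F_i$ on sets of size at most $r$. By Corollary 4.2(b),
$$F_i(T)=F(y_T)=\text{the value of }e_Tb_T\text{ at }\emptyset\qquad\text{for all }T\subseteq I_i.\tag{5.2}$$

**Identification.** For most $i'$, the sets $y_j^{i'}$ are disjoint and $F_i(T)=F_{i'}(y_T^{i'})$ for all $T$. Fix $j_0\in I_i$, and add all unused variables of $f_{i'}$ to $y_{j_0}^{i'}$. The equality still holds when $j_0\notin T$. Its two components give $f_i(T)=f_{i'}(y_T^{i'})$ for these sets $T$ and for their complements. So $f_i$ is an identification of $f_{i'}$.

**Polynomials.** By (5.2), $f_i(T)$ is determined by $e_T\in\mathcal G$ and at most $|J|$ bits of $T$. We finish with the standard translation of products in nilpotent groups into polynomials [4].

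The group $\mathcal G$ is the direct product of its Sylow subgroups. Each Sylow $p$-subgroup embeds in the upper unitriangular matrices over $\mathbb F_p$, of some dimension $D$. If $u$ is the indicator vector of $T$, then the image of $e_T$ has the form
$$\prod_S\Big(1+B_S\prod_{j\in S}u_j\Big)$$
with each $B_S$ strictly upper triangular. Any product of $D$ such matrices is zero, so the entries are polynomials in $u$ of degree less than $rD$. Hence $f_i\in\mathrm{POLY}_d$ for a $d$ that depends only on $\mathcal G$, $|J|$ and $r$. This proves Theorem 5.1. □

## 6 The tester

### 6.1 Testing $\mathcal A_k$ under the uniform distribution

**Lemma 6.1.** *For all $k$ and $\delta>0$ there is a constant-query algorithm that accepts every member of $\mathcal A_k$, and rejects with probability at least $0.9$ every function that is $\delta$-far from $\mathcal A_k$.*

A *hyperplane* is one of the $n(n-1)$ sets $\{x:x_i\oplus x_j=\beta\}$ with $i\ne j$. It is a cube of dimension $n-1$, and restricting a function to it is a projection. If a set $B$ has density $\mu$, then its density in such a hyperplane $H$ is $\mu_H=\mu+(-1)^\beta\,\widehat{1_B}(\{i,j\})$. Parseval's identity gives
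$$\sum_H(\mu_H-\mu)^2\le2.\tag{6.1}$$
Put $\eta=\min(\delta,\Delta/5)$.

**Claim 6.2.** *There is a $t$, independent of $n$, such that if $f$ is within distance $\eta$ of $\mathcal A_k$ on more than $t$ hyperplanes, then $f$ is within distance $2\eta$ of $\mathcal A_k$.*

*Proof.* Let $s$ be a large constant and let $t=4s^2$. The pairs $\{i,j\}$ of these hyperplanes form a graph with more than $2s^2$ edges, which contains a matching or a star with $s$ edges. So we may choose hyperplanes
$$H_a=\{x_{j_a}=x_{i_a}\oplus\beta_a\},\qquad a\in[s],$$
where the $j_a$ are distinct and none of them is among $i_1,\dots,i_s$.

Let $g_a\in\mathcal A_k$ be within $\eta$ of $f$ on $H_a$. On $H_a\cap H_{a'}$, the functions $g_a$ and $g_{a'}$ are within $4\eta<\Delta$ of each other, so they are equal there. Together they define a function $G$ on $\bigcup_aH_a$.

For $T\subseteq[s]$, let $P_Tx$ be obtained from $x$ by resetting $x_{j_a}$ to $x_{i_a}\oplus\beta_a$ for each $a\in T$. Then $P_Tx\in H_a$ whenever $a\in T$ or $x\in H_a$. With either $T$ or $x$ fixed, each coordinate of $P_Tx$ is a literal or a constant in the other argument.

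By Corollary 4.2(b), some rule $\Phi$ recovers the value at $\emptyset$ of an $r$-variable member of $\mathcal A_k$ from its other values. Extend $\Phi$ arbitrarily to all inputs, and set
$$g(x)=\Phi\big((G(P_Tx))_{\emptyset\ne T\subseteq[r]}\big).$$
For $x\in H_a$, the function $T\mapsto g_a(P_Tx)$ lies in $\mathcal A_k$, so $g(x)=g_a(x)$. By Corollary 4.2(a), $g\in\mathcal A_{k'}$ for a $k'$ that depends only on $k$.

In fact $g\in\mathcal A_k$. Let $y\mapsto g(\pi(y))$ be a $k$-variable projection. If $s\ge\rho(k',2^k)$, then Lemma 4.1 applies to the $2^k$ functions $T\mapsto g(P_T\pi(y))$. It gives a $T\neq\emptyset$ with $g(\pi(y))=g(P_T\pi(y))$ for all $y$. The right side is a projection of $g_a$ for any $a\in T$, so it is not a spike.

Finally, the set where $f$ and $g$ differ has density at most $\eta$ on $s$ hyperplanes. If $s\ge2/\eta^2$, then (6.1) bounds its overall density by $2\eta$. □

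*Proof of Lemma 6.1.* Restrict $f$ to a uniformly random hyperplane, and repeat until at most $K_0$ variables remain. Query the entire resulting function, and accept if it lies in $\mathcal A_k$. Members of $\mathcal A_k$ are always accepted.

Let $\delta_m$ be the distance to $\mathcal A_k$ when $m$ variables remain, and suppose that $\delta_n\ge\delta$. By Claim 6.2, the probability of ever stepping from $\delta_m>2\eta$ to $\delta_{m-1}\le\eta$ is at most
$$\sum_{m>K_0}\frac{t}{m(m-1)}\le\frac t{K_0}.$$
If there is no such step, then either the final distance exceeds $2\eta$, or some $\delta_m$ lies in $[\eta,2\eta]$.

At the first time that $\delta_m\in[\eta,2\eta]$, fix a closest member of $\mathcal A_k$. From then on, the density of the disagreement set is a martingale, and by (6.1) its total variance is at most $2/K_0$. Except with probability $2/(K_0\eta^2)$, its final value lies in $(0,3\eta)\subset(0,\Delta)$. By Lemma 4.4, the final function is then outside $\mathcal A_k$. A large constant $K_0$ completes the proof. □

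### 6.2 Proof of Theorem 1.2(a)

By Corollary 4.2(a), after increasing $k$ we have $C\subseteq\mathcal A_k$. So $C$ is algebraic by Corollary 5.2(a). Take $K$ from Corollary 5.2(b). By adding irrelevant variables, we may assume that $K=2^\kappa$.

Index the $K$ variables by $\mathbb F_2^\kappa$. For $\sigma:[n]\to\mathbb F_2^\kappa$, write $g_\sigma(y)=g(y_{\sigma(1)},\dots,y_{\sigma(n)})$.

**Claim 6.3.** *There is a $p>0$, depending only on $C$, such that $\Pr_\sigma[g_\sigma\notin C]\ge p$ for every $g\in\mathcal A_k\setminus C$, where $\sigma$ is uniform.*

*Proof.* Start with a $\sigma$ for which $g_\sigma\notin C$, and fix a basis vector $v$ of $\mathbb F_2^\kappa$. For $z\in\{0,1\}^n$, let $\sigma_z(i)=\sigma(i)+z_iv$. For each $y$, the function $z\mapsto g_{\sigma_z}(y)$ is a projection of $g$.

So the indicator of $g_{\sigma_z}\notin C$ lies in $\mathcal A_{k'}$, where $k'=\rho(k,2^K)$. It is not identically zero, and therefore equals 1 on at least a $\Delta(k')$ fraction of all $z$.

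Performing this random step once for each basis vector makes $\sigma$ uniform. Hence $p=\Delta(k')^\kappa$ works. □

Let $\delta=2^{-K}\Delta/10$. The tester performs three steps, and accepts if none of them rejects.

1. Run the algorithm of Lemma 6.1 with parameter $\delta$.
2. Repeat $O(1/p)$ times: choose a uniform $\sigma$, run the self-corrector at the $2^K$ points $(y_{\sigma(1)},\dots,y_{\sigma(n)})$, and reject if the resulting function of $y$ is not in $C$.
3. Repeat $O(1/\varepsilon)$ times: draw $(x,f(x))$ with $x\sim\mathcal D$, and reject if the self-corrector's output at $x$ is not $f(x)$.

If $f\in C$, the self-corrector always returns the value of $f$, and no step rejects.

Now let $f$ be $\varepsilon$-far from $C$ under $\mathcal D$. If $f$ is $\delta$-far from $\mathcal A_k$ under the uniform distribution, Step 1 rejects with probability at least $0.9$. Otherwise $f$ is within $\delta$ of some $g\in\mathcal A_k$, and each run of the corrector returns the value of $g$ except with probability $2^{-K}/10$.

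If $g\notin C$, each round of Step 2 rejects with probability at least $0.9p$. If $g\in C$, then $\Pr_{\mathcal D}[f\ne g]\ge\varepsilon$, so each round of Step 3 rejects with probability at least $0.9\varepsilon$. This proves Theorem 1.2(a). □

## 7 Arbitrary classes

An algebraic, identification-closed class lies in some $\mathcal A_k$ by Lemma 4.5, so Section 6 gives it a one-sided tester with $O(1/\varepsilon)$ calls. It remains to prove the other direction of Theorem 1.1.

Let $C^*$ be the class of all identifications of members of $C$. Given a function $g$ of $m$ variables, divide $[\Lambda m]$ into $m$ groups of size $\Lambda$, and choose a uniformly random *representative* in each group. Let $g'$ apply $g$ to the representatives and ignore all other coordinates.

**Lemma 7.1.** *Let $\mathcal T$ be a one-sided tester for $C$ that makes $q$ oracle calls for every $n$. There is a $\Lambda$ with the following property. For every $g\in C^*$ and every $\mathcal D$ chosen independently of the representatives, $\mathcal T$ rejects $(g',\mathcal D)$ with probability at most $1/10$.*

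*Proof.* View $q$ points as the rows of a matrix. For $\mathcal P\subseteq\{0,1\}^q$ and $a\in\{0,1\}^q$, call $(\mathcal P,a)$ *realizable* if some member of $C$ takes the values $a$ on the rows of a matrix whose columns all lie in $\mathcal P$. There are finitely many such pairs. So for some constant $B$, each realizable pair is realized with at most $B$ variables.

Fix the coins and the sample points. Each of the $2^q$ possible label sequences determines the $q$ points that $\mathcal T$ examines. These points divide the coordinates into at most $2^q$ cells of equal columns. Call a coordinate *exposed* if, for some label sequence, its cell has fewer than $B$ elements. At most $B4^q$ coordinates are exposed. With $\Lambda=10B4^q$, no representative is exposed with probability at least $0.9$.

Assume this event. Let $\mathcal P$ be the set of columns of the representatives in the actual run, and let $a$ be its label sequence. Since $g$ is an identification of a member of $C$, the pair $(\mathcal P,a)$ is realizable.

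Every column in $\mathcal P$ occurs at least $B$ times in the run. So the variables of a smallest realization can be placed at distinct coordinates with the correct columns. This gives a member of $C$ that is consistent with the whole run. As $\mathcal T$ is one-sided, it accepts. □

*Proof of Theorem 1.1.* Suppose that for each $\varepsilon$, the class $C$ has a one-sided tester whose cost is independent of $n$. Let $\Lambda=\Lambda(\varepsilon)$ be given by Lemma 7.1. We draw two consequences.

(i) *$C^*$ has a constant-query distribution-free tester.* Given $(g,\mathcal D)$, let $\mathcal D'$ copy each bit of a sample to its entire group, and run $\mathcal T$ on $(g',\mathcal D')$. If $g\in C^*$, it accepts with probability at least $0.9$. On the copied points, every member of $C$ acts as a member of $C^*$. So if $g$ is $\varepsilon$-far from $C^*$ under $\mathcal D$, then $g'$ is $\varepsilon$-far from $C$ under $\mathcal D'$.

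(ii) *If $g\in C^*$ has $m$ variables, then $g$, padded with irrelevant variables to $\Lambda m$ variables, is at uniform distance less than $\varepsilon$ from $C$.* This distance is the same for every choice of representatives. If it were at least $\varepsilon$, then $\mathcal T$ would reject with probability at least $2/3$, contrary to Lemma 7.1.

Next we show that $C^*$ is not universal.

Suppose first that $C$ is closed under restrictions and omits some function. Take $\varepsilon=2^{-m}$ in (ii). Some setting of the padding variables turns the nearby member of $C$ into $g$ exactly. Hence $C^*=C$. This class is closed under minors and omits a function, so it is not universal.

Suppose instead that $C$ has VC dimension $2^{o(n)}$ and that $C^*$ is universal. Then every function $h$ of $m-2$ variables equals $g(0,1,\cdot)$ for some $g\in C^*$. By (ii) with $\varepsilon=1/40$, the function $h$ is within $1/10$ of a restriction of a member of $C$ on $\Lambda m$ variables. By the Sauer–Shelah lemma there are only $2^{2^{o(m)}}$ such restrictions. But $2^{\Omega(2^m)}$ balls of radius $1/10$ are needed to cover all $h$, a contradiction.

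By (i) and Theorem 1.2, $C^*$ is algebraic, so it lies in some $\mathcal A_k$. Apply (ii) with $\varepsilon=\Delta(k)$. By Lemma 4.4, the padded function $g$ equals the nearby member of $C$, and so $g\in C$. Thus $C=C^*$ is algebraic and closed under identification. □

Corollary 1.3 follows from the two theorems together with Lemmas 4.5 and 4.4.

## 8 Conclusion

The hypotheses of the two theorems cannot simply be removed. The self-dual functions, defined by $f(\bar x)=1-f(x)$, form a universal class that is not algebraic. They can be tested by checking this identity on $O(1/\varepsilon)$ samples. The nonconstant parities are not closed under identification, but they have a constant-query tester with two-sided error. It remains open to classify the testable universal classes, and to characterize two-sided testability without any closure assumption.

Our constants come from Ramsey theory and compactness, and the proof gives no explicit bound on those in Corollary 5.2. It would be valuable to have such bounds. It would also be interesting to know which classes have complexity $\tilde\Theta(n^{1/3})$, and whether there is a second gap above that level.
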